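# HOW LARGE MUST THE GRADIENTS OF A VARIATIONAL AUTOENCODER BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variational autoencoder (VAE) rejects outliers by shrinking its decoder variance $\gamma$ until the model density hugs the data manifold. Unbounded gradients are known to accompany this process, and at the familiar sparse solutions the mean squared gradient reaching the latent code is at least of order $1/\gamma$. We determine how much of this growth is necessary. We consider all Lipschitz decoders and latent dimensions, with a stationary encoder and a learned $\gamma$. For an $r$-dimensional manifold in $\mathbb R^d$, the smallest mean squared gradient compatible with the optimal leading-order loss is
$$\exp\Big[(\tau_*+o(1))\sqrt{\log(1/\gamma)}\Big],\qquad \tau_*^2=2r\big[\tfrac2d-\log(1+\tfrac2d)\big].$$
Below this threshold, the model pays as if the manifold had extra dimensions. We compute their number exactly, and it never exceeds four. Outlier rejection itself is possible with a mean squared gradient of order $\log(1/\gamma)$, and no model in the class has a smaller order.

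## 1 INTRODUCTION

Let data be drawn from a measure $\mu_{gt}$ with bounded density on a compact, connected, smooth $r$-dimensional manifold $\chi\subset\mathbb R^d$, where $1\le r<d$. We use three consequences of this assumption. Balls of radius $t$ have mass at most $Ct^r$. For $t\le1$, the manifold has a $t$-net of size at most $Ct^{-r}$. Any two of its points are joined within it by a path of length at most $C$.

A Gaussian VAE (Kingma & Welling, 2014; Rezende et al., 2014) consists of a prior $p=\mathcal N(0,I_\kappa)$, a decoder $\mathcal N(f(z),\gamma I_d)$, and an encoder $q_x=\mathcal N(m(x),\mathrm{diag}[s(x)]^2)$. We allow any finite $\kappa$, any Lipschitz $f$ with no bound on its constant, and any measurable $m$ and $s>0$. Write
$$U_x(z)=\frac{\|x-f(z)\|^2}{2\gamma},\qquad u(x)=\mathbb E_{q_x}U_x,\qquad K(x)=\mathbb{KL}[q_x\|p],\qquad \ell=\log\frac1\gamma .$$
The population loss is
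$$\mathcal L=\tfrac d2\log(2\pi\gamma)+\int(u+K)\,d\mu_{gt}.\tag{1}$$

Anonymous (n.d.) argues that a VAE detects outliers when $\gamma$ is learned and tends to zero, and that large gradients are an unavoidable side effect. The supporting theorem says that a deterministic autoencoder penalty must have unbounded slope if it is to guarantee perfect reconstruction from the fewest latent dimensions. Dai et al. (2021) develop this position. Mattei & Frellsen (2018) and Takahashi et al. (2018) discuss the associated degeneracies. These results are qualitative, and they leave a natural question: *how large a gradient does a VAE need in order to reach a given $\gamma$?*

We study the gradient that is backpropagated into the latent code,
$$G(x)=\mathbb E_{q_x}\|\nabla_zU_x\|^2,\qquad G=\int G(x)\,\mu_{gt}(dx).$$
When the KL term is evaluated in closed form, $G$ is the mean square of the per-sample gradient $d\mathcal L/dz$, whose growth Anonymous (n.d.) tracks experimentally.

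The closest quantitative work addresses different questions. Domke (2019) gives upper bounds on reparameterization gradients that are tight for the worst smooth target, whereas we need a lower bound valid for the best decoder. Tam et al. (2026) use Poincaré inequalities to bound generator Jacobians from below by moments of the target. Dai & Wipf (2019) and Zheng et al. (2022) analyze sparse optima, whose active encoder variances are $O(\gamma)$. By (4) below, such solutions have $G=\Omega(1/\gamma)$. To our knowledge, the smallest possible growth rate of $G$ has not been determined before.

Section 2 defines the model class and explains the mechanism. Section 3 states the exact trade-off between gradient and loss. Section 4 constructs models attaining it, and the supplementary file proves the lower bounds. All asymptotics are as $\gamma\to0$ with $\mu_{gt}$ fixed.

## 2 BALANCING THE TWO TERMS OF THE LOSS

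A small $G$ means little for an arbitrary model. A locally flat decoder returns almost no gradient, but then nothing stops the KL term from moving the encoder. We therefore leave the decoder free and constrain the other parameters.

**Definition.** A VAE is *balanced* if

(i) for almost every $x$, the pair $(m(x),s(x))$ is a critical point of
$$\Phi_x(m,s)=\mathbb E\,U_x(m+s\odot\varepsilon)+\tfrac12\sum_j(m_j^2+s_j^2-1-\log s_j^2),\qquad\varepsilon\sim\mathcal N(0,I);$$

(ii) $\int u\,d\mu_{gt}\le d/2$.

Equality in (ii) says that $\gamma$ takes its learned value, the mean squared reconstruction error per coordinate. Our lower bounds need only the inequality, and our constructions achieve equality. For a balanced VAE,
$$\mathcal L=-\tfrac12(d-D)\,\ell+O(1),\qquad D\triangleq\frac2\ell\int K\,d\mu_{gt}.\tag{2}$$
We call $D$ the *charged dimension*. A standard rate-distortion argument gives $D\ge r-o(1)$ (Lemma 1 in the supplementary file).

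Differentiating the Gaussian density turns (i) into the usual stationarity equations of Gaussian variational inference (cf. Opper & Archambeau, 2009):
$$\mathbb E[\varepsilon_jU_x]=-s_jm_j,\qquad \mathbb E[(\varepsilon_j^2-1)U_x]=1-s_j^2.\tag{3}$$
After integration by parts, these read $\mathbb E\,\partial_jU_x=-m_j$ and $\mathbb E[\varepsilon_j\partial_jU_x]=1/s_j-s_j$. Bessel's inequality then gives
$$G(x)\ \ge\ \sum_j\big[m_j^2+(1/s_j-s_j)^2\big]\ \ge\ 2K(x).\tag{4}$$

A heuristic example shows where the answer comes from. Locating $x$ to within $\sqrt\gamma$ takes $r\ell/2$ nats. If $k$ latent coordinates share this information, each has variance about $e^{-r\ell/k}$, so (4) favors large $k$.

However, by (3), weighting the noise by $U_x$ must raise each of these $k$ second moments $\mathbb E\varepsilon_j^2$ from $1$ to about $1+1/u=1+2/d$. The reconstruction cost must therefore come from an event of probability about $e^{-k\omega(2/d)/2}$, where
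$$\omega(a)\triangleq a-\log(1+a).$$
Concentrating the cost on a rare event inflates its second moment. Together, the two effects suggest
$$\log G\approx \frac{r\ell}k+\frac k2\,\omega(2/d),$$
whose minimum over $k$ is $\sqrt{2r\omega(2/d)\,\ell}$.

A proof must also handle encoders that use different coordinates for different inputs. These can have much smaller gradients, at a cost that we determine.

## 3 CONSEQUENCES FOR THE GRADIENT

### 3.1 Behavior as the Gradient Budget Varies

Set $\tau_*=\sqrt{2r\omega(2/d)}$. The theorems of Section 3.3 distinguish three regimes.

**Minimal Budget:** With $G$ of order $\ell$, a balanced VAE can already reject every point appreciably off the manifold. Each input is encoded by a large value in one latent coordinate. The value must be large enough that noise in the other coordinates almost never imitates it, and this raises the charged dimension to $r+4$.

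**Intermediate Budget:** With $G=e^{\tau\sqrt\ell}$ and $0<\tau<\tau_*$, the optimum is attained by treating the data unevenly. A fraction of inputs use the shared code of Section 2 and receive nearly the whole reconstruction allowance. The others use single coordinates.

**Ample Budget:** Once $\tau\ge\tau_*$, the charged dimension is $r$. Increasing $G$ from this subpolynomial level to $1/\gamma$ improves the loss by only $o(\ell)$.

### 3.2 Scope of the Results

The results concern the gradient crossing the bottleneck. Weight gradients depend on the parameterization, and the gradient with respect to the decoder output has mean square $d/\gamma$ whenever $\gamma$ is learned.

The lower bounds cover every Lipschitz decoder, trained or otherwise. The matching decoders are built by hand and are not claimed to be stationary. Their encoders are local minimizers of $\Phi_x$, and we do not claim that training finds them. Since $\tau_*\approx2\sqrt r/d$ for large $d$, the asymptotics should not be read as numerical predictions for image data.

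### 3.3 The Exact Trade-Off

**Theorem 1** *For $\tau>0$, let $a(\tau)>0$ solve $2r\omega(a)=\tau^2$. Let $D_\gamma(\tau)$ be the infimum of $D$ over balanced VAEs with decoder variance $\gamma$ and $G\le e^{\tau\sqrt\ell}$. Then*
$$\lim_{\gamma\to0}D_\gamma(\tau)=r+\big(4-2d\,a(\tau)\big)_+ .$$
*In particular, the limit equals $r$ if and only if $\tau\ge\tau_*$.*

The next result identifies the smallest gradient at any loss. It also shows that going below $\tau_*$ requires a very wide latent space.

**Theorem 2** *For balanced VAEs with $\gamma\to0$, the following hold.*

*(a) Always $G\ge(r+4-o(1))\ell$, and $G=O(\ell)$ is attainable.*

*(b) If $\log\kappa=o(\sqrt\ell)$ and $D=O(1)$, then $\log G\ge(\tau_*-o(1))\sqrt\ell$. This bound is attained with $\kappa=O(\sqrt\ell)$ and $D\to r$.*

Finally, small gradients do not prevent outlier detection.

**Proposition 3** *Fix $0<\delta<1/2$. The models attaining Theorems 1 and 2 can be chosen so that, for small $\gamma$, the following holds. Every point at distance at least $\gamma^{1/2-\delta}$ from $\chi$ has a negative log-likelihood exceeding the variational loss of every point of $\chi$ by at least $\gamma^{-\delta}$.*

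## 4 CONSTRUCTIVE VALIDATION

This section proves the attainability statements and Proposition 3. Both kinds of codeword below come from communication theory. One spreads a message over several channel uses (Shannon, 1949), and the other is pulse-position modulation (Wozencraft & Jacobs, 1965). The additional task is to make the decoder hold the encoder in place.

### 4.1 Codewords and Their Restoring Potentials

Fix $a>0$ and $0<\eta<1/4$. Put $\xi=e^{-\ell^{2/3}}$, take a $\xi\sqrt\gamma$-net of $\chi$, and list each net point twice. This gives points $c_1,\dots,c_N\in\chi$ with $\log N=r\ell/2+O(\ell^{2/3})$. Set
$$k=\big\lceil\sqrt{2r\ell/\omega(a)}\big\rceil,\qquad \kappa=k+N,\qquad w_0=\sqrt{(r+4)\ell}+\ell^{1/3}.$$

Each index $i$ receives two codewords. A codeword consists of a coordinate set $S$, a center $w\in\mathbb R^S$, and parameters $\sigma,\alpha,\lambda,\rho$:

| Type | $S$ | $w$ | $\sigma$ | $\alpha$ | $\lambda$ | $\rho$ |
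|---|---|---|---|---|---|---|
| grid | $\{1,\dots,k\}$ | $i$-th grid point | $N^{-1/k}/(5\ell)$ | $a$ | $\sigma$ | $\ell$ |
| spike | $\{k+i\}$ | $w_0$ | $\eta/w_0$ | $1/\eta$ | $\eta$ | $1/\sigma$ |

The grid has spacing $N^{-1/k}$ and lies in $[0,1]^k$. In both cases $\sigma\|w\|_\infty\le\lambda$. The *nominal encoder* $(m^\circ,s^\circ)$ of a codeword is $\mathcal N(w,\sigma^2I)$ on $S$ and the prior elsewhere.

With $\bar z=(z_S-w)/\sigma$, define
$$W(\bar z)=\Big(\|\bar z\|-\sqrt{|S|(1+\alpha)}\Big)_+^2,\qquad V(z)=HW(\bar z)+\frac\lambda2\Big\|\bar z-\frac{\sigma w}\lambda\Big\|^2+V_0 .$$
Here $V_0=0$ for the first copy of a net point and $V_0=d$ for the second. The height is
$$H=\frac{1-\sigma^2-\lambda}{\mathbb E[(\varepsilon_1^2-1)W(\varepsilon)]}.$$

Direct substitution shows that $(m^\circ,s^\circ)$ satisfies (3) with $V$ in place of $U_x$. Since $V$ is convex, the corresponding objective $\Phi^\circ=\mathbb EV+\mathbb{KL}$ is 1-strongly convex in $(m,s)$. Its minimizer is therefore $(m^\circ,s^\circ)$.

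By symmetry and the support of $W$, we have $\mathbb E[(\varepsilon_1^2-1)W]\ge\alpha\,\mathbb EW$. Also $\|\nabla W\|^2=4W$. Under the nominal encoder it follows that
$$V_0\le\mathbb EV\le V_0+\frac1\alpha+\lambda|S|,\qquad \mathbb E\|\nabla V\|^2\le\frac1{\sigma^2}\Big(\frac8{\alpha^2\,\mathbb EW}+4\lambda^2|S|\Big).$$
For a spike, $\mathbb EW$ is a positive constant. For a grid codeword, Cramér's theorem for chi-squared variables gives
$$\mathbb EW\ge\mathbb P\big(\|\varepsilon\|\ge\sqrt{k(1+a)}+1\big)=e^{-k\omega(a)/2+o(k)}.$$
We obtain the following upper bounds.

| Type | $\mathbb EV-V_0$ | KL | $\mathbb E\Vert\nabla V\Vert^2$ |
|---|---|---|---|
| grid | $1/a+o(1)$ | $(r/2+o(1))\ell$ | $\exp[(\sqrt{2r\omega(a)}+o(1))\sqrt\ell]$ |
| spike | $2\eta$ | $(r/2+2+o(1))\ell$ | $O(\ell)$ |

*Table 1: Costs of the two codeword types.*

The numbers $H$ and $1/\sigma$ are $e^{O(\sqrt\ell)}$. So are the Lipschitz constants of $\nabla V$ and of $\sqrt V$, the latter being the norm of a Lipschitz vector.

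### 4.2 Assembling the Model

The *inner cell* of a codeword is the set where $\|\bar z\|_\infty\le\rho$ and $z_j\le w_0-4$ for all $j>k$ outside $S$. The *outer cell* is defined with $2\rho$ and $w_0-3$ instead. Outer cells are pairwise disjoint. Indeed, grid centers are $5\ell\sigma$ apart, and the outer cell of a spike has its own coordinate at least $w_0-2$.

Let $\varphi(z)=(1-\mathrm{dist}(z,\text{inner cell})/\sigma)_+$. Let $\Gamma_i:[0,1]\to\chi$ be a $C$-Lipschitz path from $c_1$ to $c_i$, and fix a unit vector $\hat n\in\mathbb R^d$. On the outer cell of a codeword of index $i$, put
$$f(z)=\Gamma_i(\varphi(z))+\varphi(z)\sqrt{2\gamma V(z)}\;\hat n,$$
and put $f=c_1$ elsewhere. Then $f$ is $e^{O(\sqrt\ell)}$-Lipschitz, and its range lies within $\sqrt\gamma\,e^{O(\sqrt\ell)}$ of $\chi$.

Fix $x\in\chi$ and a codeword of an index $i$ with $\|x-c_i\|\le\xi\sqrt\gamma$. Consider encoders in the Euclidean ball of radius $\zeta=e^{-\ell^{3/5}}$ about $(m^\circ,s^\circ)$. Since $\zeta\ll\sigma$, each of them leaves the inner cell with probability at most
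$$Ne^{-(w_0-5)^2/2}+2ke^{-\rho^2/4}\le\gamma^2e^{-\ell^{3/4}}.$$
Globally, $U_x\le C/\gamma$ and $\|\nabla U_x\|\le e^{O(\sqrt\ell)}/\gamma$. Leaving the cell therefore contributes at most $\xi$ to $\mathbb EU_x$ and to $\mathbb E\|\nabla U_x\|^2$. By Cauchy–Schwarz, the same holds for $V$.

Inside the cell, $U_x=\|(x-c_i)/\sqrt{2\gamma}-\sqrt V\hat n\|^2$, so
$$|U_x-V|\le\xi^2+2\xi\sqrt V,\qquad\|\nabla U_x-\nabla V\|\le\xi e^{O(\sqrt\ell)}.$$
Hence $|\Phi_x-\Phi^\circ|\le\xi e^{O(\sqrt\ell)}<\zeta^2/4$ throughout the ball. On its boundary, $\Phi^\circ$ exceeds its central value by at least $\zeta^2/2$. Every minimizer of $\Phi_x$ over the ball is thus interior and satisfies (i). Joint continuity in $(x,m,s)$ allows a measurable choice of minimizer.

Moving the encoder by at most $\zeta$ changes the KL term, and the $L^2$ norms of $\sqrt V$ and $\nabla V$, by at most $\zeta e^{O(\sqrt\ell)}=o(1)$. So Table 1 also bounds $u(x)-V_0$, $K(x)$ and $G(x)$, with an extra $o(1)$ in its first column. Moreover $u(x)\ge V_0-o(1)$.

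**Theorem 1.** Choose $a<a(\tau)$. Give grid codewords to a set of inputs of mass $\psi=\min\{1,a(d/2-3\eta)\}$ and spikes to the others, always using first copies. Then $\int u\,d\mu_{gt}<d/2$ for small $\gamma$.

Switching every input to the second copy would raise this integral above $d/2$. Since $\mu_{gt}$ has no atoms, switching a suitable subset gives equality in (ii). The resulting model has $G\le e^{\tau\sqrt\ell}$ and $D\le r+4(1-\psi)+o(1)$. Now let $a\uparrow a(\tau)$ and $\eta\downarrow0$.

**Theorem 2.** For (a), take $\psi=0$. For (b), delete the spikes and their coordinates, take $\psi=1$ and $a>2/d$, and let $a\downarrow2/d$ sufficiently slowly.

**Proposition 3.** Every $x\in\chi$ has variational loss $\frac d2\log(2\pi\gamma)+O(\ell)$. A point at distance at least $\gamma^{1/2-\delta}$ from $\chi$ is at distance at least $\frac12\gamma^{1/2-\delta}$ from the range of $f$. Its negative log-likelihood is therefore at least $\frac d2\log(2\pi\gamma)+\gamma^{-2\delta}/8$. ∎

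Condition (ii) is essential to the threshold. Without it, the same construction works with grid codewords alone, $k=\lceil\ell^{3/4}\rceil$ and $\alpha=k^{-1/2}$. Then $\mathbb EW$ is bounded below and $u=o(\ell)$, so $\mathcal L=-\frac12(d-r)\ell+o(\ell)$ with $\log G=O(\ell^{1/4})$.

## REFERENCES

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

Anonymous. When do variational autoencoders know what they don't know? Manuscript under double-blind review, n.d.

B. Dai, L. K. Wenliang, and D. Wipf. On the value of infinite gradients in variational autoencoder models. *NeurIPS*, 2021.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

J. Domke. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 2014.

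T. Kawabata and A. Dembo. The rate-distortion dimension of sets and measures. *IEEE Transactions on Information Theory*, 1994.

D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

P.-A. Mattei and J. Frellsen. Leveraging the exact likelihood of deep latent variable models. *NeurIPS*, 2018.

M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 2009.

D. Rezende, S. Mohamed, and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.

C. Shannon. Communication in the presence of noise. *Proceedings of the IRE*, 1949.

H. Takahashi, T. Iwata, Y. Yamanaka, M. Yamada, and S. Yagi. Student-t variational autoencoder for robust density estimation. *IJCAI*, 2018.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

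J. Wozencraft and I. Jacobs. *Principles of Communication Engineering*. Wiley, 1965.

Y. Zheng, T. He, Y. Qiu, and D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

J. Ziv and M. Zakai. Some lower bounds on signal parameter estimation. *IEEE Transactions on Information Theory*, 1969.

---

# Supplementary File

We work along an arbitrary sequence of balanced VAEs with $\ell\to\infty$, and write $\mu=\mu_{gt}$.

## 1. Two Standard Estimates

The first estimate is a pointwise form of the rate-distortion bound (cf. Kawabata & Dembo, 1994).

**Lemma 1** *Outside a set of $\mu$-measure $o(1)$, we have $K(x)\ge(r/2-o(1))\ell$.*

*Proof.* Let $A_x=\{z:\|x-f(z)\|\le\ell\sqrt\gamma\}$. By Fubini's theorem, $\int p(A_x)\,d\mu\le C\ell^r\gamma^{r/2}$. Outside a set of measure $O(1/\ell)$, Markov's inequality gives both $p(A_x)\le C\ell^{r+1}\gamma^{r/2}$ and $u(x)\le\ell$. The latter implies $q_x(A_x)\ge1-2/\ell$. Data processing gives $K(x)\ge q_x(A_x)\log(1/p(A_x))-\log2$. ∎

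For the second estimate, let a law $\pi$ on $\mathbb R^\kappa$ have coordinate means $\beta_j$ and second moments $1+\alpha_j$. Subadditivity of entropy and the maximum-entropy property of Gaussians give
$$2\,\mathbb{KL}[\pi\|\mathcal N(0,I)]\ \ge\ \sum_j\big[\alpha_j-\log(1+\alpha_j-\beta_j^2)\big]\ \ge\ \sum_j\max\{\omega(\alpha_j),\beta_j^2\}.\tag{5}$$
Applying such an inequality to conditioned laws, as we do below, follows Impagliazzo et al. (2014).

## 2. How Much Variance Can a Decoder Hold Down?

Fix $b,\tau>0$, and set $a=a(\tau)$ and $g=\tau\sqrt\ell+\log\ell$. Call $x$ *tame* if (3) holds, $u(x)\le b$, and $G(x)\le e^g$. Write
$$y_j=\log(1/s_j^2),\qquad Y(x)=\sum_{j:\,s_j^2\le1/\ell}y_j .$$

**Lemma 2** *The following hold uniformly over tame $x$.*

*(a) We have $s_j^2\le1+b$ and $y_j\le g+\log4$ for all $j$, and*
$$\mathbb EU_x^2\le e^{O(\sqrt\ell)},\qquad\sum_j\big[(1-s_j^2)^2+s_j^2m_j^2\big]=O(\sqrt\ell).$$

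*(b) If $a\,u(x)\le1$, then $Y(x)\le(a\,u(x)+o(1))\,r\ell$.*

*Proof.* We drop $x$ from the notation.

(a) By (3), $s_j^2=1+u-\mathbb E[\varepsilon_j^2U]\le1+b$. If $s_j^2\le1/2$, then (4) gives $1/(4s_j^2)\le e^g$, which bounds $y_j$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,U\le(1+b)e^g$, which bounds $\mathbb EU^2$.

Let $\pi$ have density $(U+b+1-u)/(b+1)$ with respect to the law of $\varepsilon$. Its divergence from that law is at most $\log(1+\mathrm{Var}\,U)=O(\sqrt\ell)$. By (3), its moments are $\beta_j=-s_jm_j/(b+1)$ and $\alpha_j=(1-s_j^2)/(b+1)\in(-1,1)$. Since $\omega(\alpha)\ge\alpha^2/4$ on this interval, (5) gives the remaining bound.

(b) We decompose $U$ into level sets. For $v\ge0$ with $P_v\triangleq\mathbb P(U>v)>0$, put
$$t_v=\log(1/P_v),\qquad\alpha_j(v)=\mathbb E[\varepsilon_j^2\mid U>v]-1.$$
The conditioned law has divergence $t_v$, so (5) gives
$$\sum_j\omega(\alpha_j(v))\le2t_v.\tag{6}$$
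Since $\omega(\alpha)\ge\alpha/2-1$, it follows that $\mathbb E[\varepsilon_j^21_{U>v}]\le4(t_v+1)e^{-t_v}$. This bound decreases in $t_v$.

Let $g'=g+\log\ell$ and fix $j$ with $s_j^2\le1/\ell$. By (a), $g'-y_j>0$. Define
$$v_j=\inf\{v\ge0:P_v<e^{y_j-g'}\}.$$
Right-continuity gives $P_{v_j}\le e^{y_j-g'}$, while $y_j\le g'-t_v$ for all $v<v_j$.

The levels above $v_j$ contribute almost nothing to (3). Integration by parts and Cauchy–Schwarz give
$$\big(\mathbb E[(\varepsilon_j^2-1)(U-v_j)_+]\big)^2=s_j^2\big(\mathbb E[\varepsilon_j\,\partial_jU\,1_{U>v_j}]\big)^2\le e^{g-y_j}\cdot4(g'+1)e^{y_j-g'}=o(1).$$
Subtracting this part from (3) leaves
$$\int_0^{v_j}\alpha_j(v)P_v\,dv=1+o(1),$$
uniformly in $j$.

The measure $aP_v\,dv$ has total mass $au\le1$, and $\omega$ is convex with $\omega(0)=0$. Jensen's inequality therefore yields
$$\omega(a)-o(1)\le a\int_0^{v_j}\omega(\alpha_j(v))P_v\,dv .$$
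Multiply by $y_j$, use $y_j\le g'-t_v$ inside the integral, sum over $j$, and apply (6):
$$(\omega(a)-o(1))\,Y\le a\int2t_v(g'-t_v)_+P_v\,dv\le\tfrac12\,au\,g'^2 .$$
Finally, $g'^2=(2+o(1))\,r\omega(a)\ell$. ∎

## 3. The Cost of Information Not Carried by Small Variances

An encoder can also convey information through its choice of coordinates. The next lemma bounds the cost of doing so, with no restriction on $\kappa$.

**Lemma 3** *Fix $\theta\in[0,1)$ and $B<\infty$. Suppose there are sets $E$ of tame points, with $\mu(E)$ bounded away from zero, on which $Y\le\theta r\ell$ and $K\le B\ell$. Then*
$$B\ge r/2+2(1-\theta).$$
*Moreover, $\log\kappa=o(\sqrt\ell)$ is impossible.*

*Proof.* Fix $0<\delta<(1-\theta)/2$. Implied constants may depend on $\delta$.

**Step 1: Extracting a common core.** This step is a weighted version of the maximal-set argument used for sunflowers (Alweiss et al., 2021).

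For $x\in E$, let $S(x)=\{j:s_j^2<1-\delta/2\}$. Lemma 2(a) gives $|S(x)|=O(\sqrt\ell)$. For each $j\in S(x)$, say that $x$ carries the *label* $(j,n,h)$, where
$$n=\lfloor y_j\rfloor,\qquad h=\lfloor m_je^{n/2}\rfloor .$$
Give this label the weight $\ell^{-4}e^{-n/2}$. For large $\ell$, we have $0\le n\le\ell$ and $|m_j|\le\sqrt{2B\ell}\le\ell$. So there are finitely many possible labels, and those of any one coordinate have total weight at most $1/\ell$.

For a set $T$ of labels, let $E_T$ consist of the points of $E$ carrying all of them. Choose $T$ maximal under inclusion subject to
$$\mu(E_T)\ge\mu(E)\prod_{\text{labels in }T}\text{weight}.$$
The empty set qualifies, so such a $T$ exists. Let $\nu=\mu(\cdot\mid E_T)$, and call the coordinates appearing in $T$ the *core*.

Since $E_T$ is nonempty, $T$ has one label per core coordinate and $|T|=O(\sqrt\ell)$. Writing $\sum_Tn=\theta'r\ell$, we also have $\theta'\le\theta+o(1)$. Hence every ball of radius $t$ satisfies
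$$\nu(\text{ball})\le e^{\theta'r\ell/2+o(\ell)}\,t^r.\tag{7}$$

Let $J(x)$ be $S(x)$ with the core removed. By maximality, each label outside $T$ has $\nu$-probability below its weight. Thus $\nu(j\in J(x))\le1/\ell$ for every $j$.

Put $t_1=\gamma^{(\theta'+\delta)/2}$. Call a pair $(x,x')$ *separated* if $J(x)\cap J(x')=\emptyset$ and $\|x-x'\|>2t_1$. The preceding bounds show that two independent draws from $\nu$ are separated with probability $1-o(1)$.

**Step 2: Standardizing the encoders.** Let $\tilde p$ be the product measure with factor $\mathcal N(he^{-n/2},e^{-n-1})$ at coordinate $j$ for each $(j,n,h)\in T$, and factor $\mathcal N(0,1)$ elsewhere. For $x\in E_T$, obtain $\tilde q_x$ from $\tilde p$ by using the factors of $q_x$ on $J(x)$.

We compare $\tilde q_x$ with $q_x$ in Rényi divergence of order $1/\delta$. For $\mathcal N(\Delta,\varrho)$ relative to $\mathcal N(0,1)$, this divergence equals
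$$\frac{\Delta^2}{2\delta c}-\frac{\log\varrho}2-\frac{\delta\log c}{2(1-\delta)},\qquad c=1-(\delta^{-1}-1)(\varrho-1).$$
If $\varrho$ is bounded away from zero and at most $(1-\delta/2)^{-1}$, then $c\ge1/2$ and the expression is $O(\Delta^2+(1-\varrho)^2)$.

Standardize each factor of $q_x$. A core coordinate has $\varrho\in[1/e,1]$ and $\Delta^2\le e$, so it contributes $O(1)$. A coordinate outside $S(x)$ has $\varrho=1/s_j^2$ and contributes $O(s_j^2m_j^2+(1-s_j^2)^2)$. By Lemma 2(a), the total divergence is $O(\sqrt\ell)$.

Hölder's inequality now gives $\tilde q_x(A)\le e^{O(\sqrt\ell)}q_x(A)^{1-\delta}$ for every event $A$. Applying Markov's inequality to $U_x^2$, we get
$$\tilde q_x\big(\|x-f(z)\|>t\big)\le e^{O(\sqrt\ell)}(\gamma/t^2)^{2(1-\delta)}.\tag{8}$$
At $t_0=\gamma^{(1-\delta)/2}$, the right side is $o(1)$. At $t_1$, it is at most
$$\epsilon_1=\exp\big[-2(1-\delta)(1-\theta-\delta)\ell+o(\ell)\big].$$

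The density $L_x=d\tilde q_x/d\tilde p$ depends only on the coordinates in $J(x)$. Each core coordinate contributes at least $(y_j-1)/2$ to $K(x)$. So under $\tilde q_x$, the mean of $\log L_x$ is at most $(B-\theta'r/2)\ell+O(\sqrt\ell)$. Its variance is
$$\sum_{j\in J(x)}\big[s_j^2m_j^2+\tfrac12(1-s_j^2)^2\big]=O(\sqrt\ell).$$
Set $\Lambda=e^{(B-\theta'r/2+\delta)\ell}$ and $L'_x=L_x1\{L_x\le\Lambda\}$. Chebyshev's inequality gives $\int L'_x\,d\tilde p=1-o(1)$, uniformly on $E_T$. By (7),
$$M\triangleq\Lambda\sup_{c'\in\mathbb R^d}\nu\big(\|x-c'\|\le t_0\big)\le\exp\big[(B+\delta-(1-\delta)r/2)\ell+o(\ell)\big].\tag{9}$$

**Step 3: Superposing two codewords.** As in two-point estimation bounds (Ziv & Zakai, 1969), we confront the decoder with two distant inputs. Define
$$\Pi(dx,dx',dz)=1\{(x,x')\text{ separated}\}\,L'_x(z)L'_{x'}(z)\,\nu(dx)\,\nu(dx')\,\tilde p(dz).$$
For a separated pair, the two densities depend on disjoint coordinates. Hence $\Pi$ has mass $1-o(1)$. It is symmetric in $x$ and $x'$, and $f(z)$ cannot be within $t_1$ of both. Therefore
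$$\Pi\big(\|x-f(z)\|>t_1\big)\ge\tfrac12-o(1).\tag{10}$$

Let $F(z)=\int L'_{x'}(z)\,\nu(dx')$, and let $F_x(z)$ be the same integral restricted to those $x'$ separated from $x$. Then $F_x\le F$ and $\int F\,d\tilde p\le1$. Also, $F_x$ does not depend on the coordinates in $J(x)$.

Integrating over $x'$ first and using (8),
$$\Pi\big(\|x-f(z)\|>t_1,\ F_x(z)\le4M\big)\le4M\epsilon_1 .$$
Integrating instead over the coordinates in $J(x)$ first,
$$\Pi\big(F_x(z)>4M\big)\le\iint L'_{x'}(z)\,1\{F(z)>4M\}\,\tilde p(dz)\,\nu(dx').$$
In the last integral, the region $\|x'-f(z)\|>t_0$ contributes $o(1)$ by (8). The remaining region contributes at most $M\,\tilde p(F>4M)\le1/4$.

Comparing with (10) gives $4M\epsilon_1\ge1/4-o(1)$. By (9),
$$B+\delta-(1-\delta)r/2\ \ge\ 2(1-\delta)(1-\theta-\delta).$$
Letting $\delta\to0$ proves the first assertion.

**Step 4: Narrow latent spaces.** Suppose $\log\kappa=o(\sqrt\ell)$. Repeat Steps 1 and 2 with every weight divided by $\kappa$. Since $|T|\log\kappa=o(\ell)$, the bound (7) still holds. Now $J(x)$ is empty with $\nu$-probability at least $1-1/\ell$. So some separated pair has $\tilde q_x=\tilde q_{x'}=\tilde p$. Then (8) gives $1\le2\epsilon_1$, which is false for large $\ell$. ∎

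## 4. Proofs of Theorems 1 and 2

Attainability was proved in Section 4 of the main text, so only the lower bounds remain.

**Theorem 1.** Suppose $G\le e^{\tau\sqrt\ell}$, and put $a=a(\tau)$ and $b=1/a$. By Markov's inequality, $G(x)\le e^g$ outside a set of measure $1/\ell$. We claim that for every $0<\delta<1$,
$$\mu\big\{x:\ K(x)/\ell<r/2+2-2a\,u(x)-\delta\big\}\to0.\tag{11}$$

Otherwise these sets have measure bounded below along a subsequence. By Lemma 1, after discarding measure $o(1)$, their points are tame and satisfy $au<1-\delta/4$. Pigeonholing and passing to a further subsequence, we find a fixed $\theta_0\in[0,1-\delta/4)$ and subsets $E$, of measure bounded below, on which $\theta_0\le au\le\theta_0+\delta/16$.

Let $\theta=\theta_0+\delta/8<1$. Lemma 2(b) gives $Y\le\theta r\ell$ on $E$. But on $E$ we also have $K\le B\ell$ with
$$B=r/2+2-2\theta_0-\delta<r/2+2(1-\theta).$$
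This contradicts Lemma 3 and proves (11).

Now integrate $K$ over the complement of the set in (11), using $K\ge0$ and $\int u\,d\mu\le d/2$. Letting $\delta\to0$ gives $\liminf D\ge r+4-2ad$. Lemma 1 gives $\liminf D\ge r$. ∎

**Theorem 2(a).** It suffices to consider a sequence with $G\le(r+4)\ell$. The lower bound of Theorem 1 then applies for every $\tau>0$, so $\liminf D\ge r+4$. By (4), $G\ge D\ell$. ∎

**Theorem 2(b).** Suppose $G\le e^{\tau\sqrt\ell}$ along a subsequence, where $0<\tau<\tau_*$. Then $a=a(\tau)$ satisfies $ad/2<1$. Choose $ad/2<\theta_0<\theta<1$.

Markov's inequality gives $\mu(au\le\theta_0)\ge1-ad/(2\theta_0)>0$. Since $D=O(1)$, for a sufficiently large constant $B$ a subset of measure bounded below consists of tame points with $au\le\theta_0$ and $K\le B\ell$. Lemma 2(b) gives $Y\le\theta r\ell$ there, which contradicts the second assertion of Lemma 3. ∎

**The argument in brief:** Under the budget $e^{\tau\sqrt\ell}$, an input with reconstruction cost $u$ can carry at most a fraction $a(\tau)u$ of its $r\ell/2$ nats in small variances. The remainder must be carried by the choice of coordinates, which noise can imitate. Since $G$ controls the second moment of $U_x$, an imitation causing an error of size $t$ must have probability at most about $(\gamma/t^2)^2$. This fourth power of $t$ is the source of the four extra dimensions.
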